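# Exactly When Irrelevant Variables Can Make Nonuniform Optimistic Policy Iteration Cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent three-state example shows that Monte Carlo optimistic policy iteration can cycle under a fixed nonuniform sampling law. We determine which finite discounted MDPs are exposed to this failure, up to the addition of irrelevant variables. A *lift* of an MDP attaches labels to its states and actions without changing the costs or the transitions of the original state. We consider tabular state values, model-based greedy improvement, scalar Robbins–Monro stepsizes, and any TD($\lambda$) return, including the Monte Carlo case $\lambda=1$. To each MDP we associate a computable vector $U_\lambda\ge0$ and prove that it is the exact worst-case long-run error over all lifts. On every lift, the asymptotic error is at most $U_\lambda$ under any history-dependent sampling law that is bounded below. Conversely, if $U_\lambda\ne0$, some lift and a *fixed* sampling law keep the error arbitrarily close to $U_\lambda$ and prevent convergence. This holds with high probability, from an open set of initial values, for sufficiently small stepsizes. The law can be uniform on the original states, although it is strongly nonuniform on the labels. As consequences, we obtain a spectral criterion for safety under all costs and the sharp universal boundary $\alpha(1+\lambda)\le1$, where $\alpha$ is the discount factor.

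## 1 Introduction

Optimistic policy iteration (OPI) makes its policy greedy again after every partial evaluation step. With Monte Carlo returns and uniform state selection, it converges to the optimal value $J^*$ (Tsitsiklis, 2002). With a fixed nonuniform law $q$, its mean dynamics are

$$\dot J=\operatorname{diag}(q)\,\big(J^{\mu(J)}-J\big), \tag{1}$$

where $\mu(J)$ is greedy for $J$. Anonymous (2027) certified an attracting periodic orbit of (1) for one three-state MDP and showed that the stochastic recursion can follow it forever. That paper ends by asking for general conditions that exclude such cycles.

We answer this question for conditions on the decision problem that do not depend on how it is tabulated. One problem has many tabulations, because states and actions can carry labels that have no effect on cost. We call these tabulations *lifts*. We identify the MDPs on which OPI converges for every lift and every sampling law. For all other MDPs, we compute how large the error can remain.

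**Contributions.** First, we define a vector $U_\lambda$, computable by finitely many rounds of action elimination, that bounds the asymptotic error on every lift (Theorem 1). Second, and mainly, we show that fixed i.i.d. sampling attains this bound to any accuracy, simultaneously at all states (Theorem 2). The proof builds a self-sustaining oscillator inside a lift of an arbitrary MDP with $U_\lambda\neq0$, using only that MDP's own costs and transitions. Third, we characterize the transition kernels that are safe for all costs. We also show that every irreducible MDP whose policies differ in average cost is unsafe for each $\lambda>0$ once the discount is close to one (Section 4). All proofs are analytic.

**Relation to convergence results.** Earlier guarantees that allow general sampling assume a small discount factor (Delattre & Fournier, 2026) or feed-forward structure (Wang et al., 2022). In our setting, each of these assumptions implies $U_\lambda=0$. Theorem 2 shows that no weaker condition than $U_\lambda=0$ can cover all lifts. Section 5 discusses earlier work.

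## 2 Setup and the error envelope

Let $\mathcal M=(S,A,P,g,\alpha)$ be a finite MDP with action sets $A(i)$, transition rows $P(i,a)$, costs $g(i,a)$ to be minimized, and $0<\alpha<1$. Policies are stationary and deterministic. Norms are maximum norms, and vector inequalities hold coordinatewise. For $\lambda\in[0,1]$ and a policy $\mu$, put

$$T^\lambda_\mu J=(I-\alpha\lambda P_\mu)^{-1}\big(g_\mu+\alpha(1-\lambda)P_\mu J\big).$$

Thus $T^0_\mu$ is the one-step backup, and $T^1_\mu J=J^\mu$ is the policy value.

**The recursion.** Given the history $\mathcal F_t$, choose a policy $\mu_t$ greedy for $J_t$, with any measurable tie-breaking. Draw $I_t$ from an $\mathcal F_t$-measurable law $q_t$, and set

$$J_{t+1}=J_t+\gamma_te_{I_t}\big(R_t-J_t(I_t)\big), \tag{2}$$

where $e_i$ is the $i$th coordinate vector. We assume throughout that $q_t(i)\ge q_{\min}>0$ and that the deterministic stepsizes $\gamma_t\in(0,1]$ satisfy $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. We also assume that, for some constant $\bar R$,

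$$\mathbb E[R_t\mid\mathcal F_t,I_t=i]=(T^\lambda_{\mu_t}J_t)(i),\qquad |R_t|\le \bar R+\alpha\|J_t\|. \tag{3}$$

The usual $\lambda$-return satisfies (3). For $\lambda=1$, so does every bounded unbiased Monte Carlo return. By induction,

$$\|J_t\|\le\max\{\|J_0\|,\bar R/(1-\alpha)\}. \tag{4}$$

The sampling law is *fixed* if $q_t\equiv q$. Anonymous (2027) studies fixed laws with $\lambda=1$.

**Error coordinates.** Define the action gaps $\Delta(i,a)=g(i,a)+\alpha P(i,a)J^*-J^*(i)\ge0$, and put

$$E_t=J_t-J^*,\qquad V_t=T^\lambda_{\mu_t}J_t-J^*.$$

We call $E_t$ the *estimate* and $V_t$ the *target*. A greedy action minimizes the *score* $\Delta(i,a)+\alpha P(i,a)E_t$. The target satisfies

$$V_t=(1-\lambda)\big(\Delta_{\mu_t}+\alpha P_{\mu_t}E_t\big)+\lambda\big(\Delta_{\mu_t}+\alpha P_{\mu_t}V_t\big). \tag{5}$$

When (5) is solved for $V_t$, the matrix multiplying $E_t$ is nonnegative, with row sums $\alpha(1-\lambda)/(1-\alpha\lambda)\le\alpha$. Writing $E^-$ for the negative part, we obtain

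$$-\alpha\|E_t^-\|\le V_t\le\frac{\max\Delta}{1-\alpha}+\alpha\|E_t\|. \tag{6}$$

**Lifts.** A finite MDP $\tilde{\mathcal M}$ with the same discount is a *lift* of $\mathcal M$ if there are surjections $\varphi:\tilde S\to S$ and $\psi_x:\tilde A(x)\to A(\varphi(x))$ such that

$$\tilde g(x,b)=g(i,a),\qquad \sum_{x':\,\varphi(x')=j}\tilde P_{xx'}(b)=P_{ij}(a),\qquad\text{where } i=\varphi(x),\ a=\psi_x(b).$$

We say that $x$ lies *over* $i$ and that $b$ has *base* $a$. Equivalently, $\mathcal M$ is a homomorphic image of $\tilde{\mathcal M}$ (Ravindran & Barto, 2002). Every MDP is a lift of itself. The vector $J^*\circ\varphi$ solves the lifted Bellman equation, so a lift has the same optimal values and the same action gaps as $\mathcal M$.

**The envelope.** For $u\in\mathbb R^S_{\ge0}$, define

$$Q_u(i,a)=\Delta(i,a)+\alpha P(i,a)u,\qquad m_u(i)=\min_aQ_u(i,a),$$

$$A_u(i)=\{a\in A(i):\Delta(i,a)<m_u(i)\}.$$

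If estimates lie between $0$ and $u$, the score of $a$ lies between $\Delta(i,a)$ and $Q_u(i,a)$. Thus $A_u(i)$ contains the actions whose best score is strictly below every action's worst score. With the convention $\max\emptyset=0$, put

$$(\Phi_\lambda u)(i)=(1-\lambda)\,m_u(i)+\lambda\max_{a\in A_u(i)}Q_u(i,a). \tag{7}$$

The set $A_u(i)$ is empty exactly when $m_u(i)=0$. Hence $\Phi_\lambda u\ge m_u$.

**Proposition 1 (Error envelope).** *There is a greatest vector $U_\lambda\ge0$ satisfying $U_\lambda\le\Phi_\lambda U_\lambda$, and it is a fixed point of $\Phi_\lambda$. The following procedure computes it in at most $1+\sum_i|A(i)|$ rounds, starting from $A'(i)=A(i)$.*

1. *Solve $u(i)=(1-\lambda)m_u(i)+\lambda\max_{a\in A'(i)}Q_u(i,a)$.*
2. *Replace each $A'(i)$ by $A'(i)\cap A_u(i)$. Return $u$ if nothing changes, and repeat otherwise.*

*For $\lambda=1$ and rational data, the procedure runs in polynomial time.*

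The proof is in Appendix A. We call $U_\lambda$ the *error envelope* of $\mathcal M$.

## 3 Main results

Fix $\mathcal M$ and $\lambda\in[0,1]$. The assumptions of Section 2 remain in force.

**Theorem 1 (Upper bound on every lift).** *Run (2) on any lift of $\mathcal M$, from any initial value. Almost surely, at every state $x$,*

$$0\le\liminf_tE_t(x)\le\limsup_tE_t(x)\le U_\lambda(\varphi(x)).$$

**Theorem 2 (A fixed law attains the envelope).** *Suppose $U_\lambda\ne0$. Let $\zeta>0$, and let $\pi$ be any strictly positive law on $S$. There exist a lift, a fixed strictly positive law $q$ with marginal $\pi$ on $S$, a nonempty open set $\mathcal O$ of initial values, and a state $x_i$ over each $i\in S$ with the following property.*

*For every $\bar R$ there is $c>0$ such that, whenever $\delta\in(0,1)$, $J_0\in\mathcal O$ and $\sum_t\gamma_t^2\le c\delta$, the following hold together with probability at least $1-\delta$:*

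1. *$J_t$ does not converge;*
2. *$E_t(x_i)\ge U_\lambda(i)-\zeta$ and $V_t(x_i)\ge U_\lambda(i)-\zeta$ for all $i$ and $t$;*
3. *$\mu_t$ is suboptimal for every $t$.*

For $\lambda=1$, we have $V_t=J^{\mu_t}-J^*$. The second conclusion then also bounds the excess cost of every greedy policy along the run.

**Corollary 1 (Exact criterion).** *The following are equivalent, where convergence is required for all initial values and all admissible stepsizes and returns.*

1. *$U_\lambda=0$.*
2. *On every lift, $J_t$ converges almost surely to the optimal value under every history-dependent sampling law bounded below.*
3. *On every lift, $J_t$ converges almost surely to some limit under every fixed positive law whose marginal on $S$ is uniform.*

*Proof.* Theorem 1 gives $1\Rightarrow2$, the implication $2\Rightarrow3$ is immediate, and Theorem 2 gives $3\Rightarrow1$. □

We call $\mathcal M$ *safe* at $\lambda$ when these conditions hold.

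### 3.1 Mechanism

Take one state and two actions with costs $0$ and $1$. Then $\Phi_\lambda u=\alpha u+\lambda\mathbf 1\{\alpha u>1\}$, so

$$U_\lambda=\begin{cases}0,&\alpha(1+\lambda)\le1,\\ \lambda/(1-\alpha),&\alpha(1+\lambda)>1.\end{cases}$$

On this MDP itself, the greedy action is always correct. In a lift, the costly action can look better if it leads to a *bait*: a copy of the state whose estimate is near $0$ while its current target is near $U_\lambda$. States that move to a bait acquire high targets and then high estimates. The optimal action looks unattractive when it leads to those states.

A bait cannot last, because its estimate follows its target. We therefore use many baits and sample them rarely. Each is switched on for a small fraction of the time and recovers during the rest. Copies of the costly action let the greedy policy move to whichever bait is currently on.

### 3.2 Construction overview

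A fixed law cannot schedule this rotation, so the iterates must generate it. The lift in Appendix B has three kinds of auxiliary states for this purpose.

**Signals** form rings around cycles of an optimal policy. Greedy choices pass an index around each ring and increase it once per circuit. Each ring is thus a clock.

**Gates** amplify the weak clock signals until they can switch a bait between targets near $0$ and near $U_\lambda$.

**High states** keep estimates near $U_\lambda$. Every base action must be available in every copy of a state. The unwanted ones lead to high states and are never selected.

Different parts of $\mathcal M$ may not communicate, so their clocks cannot be synchronized. Each bait therefore carries one index for each clock.

### 3.3 From the deterministic cycle to stochastic nonconvergence

The lift has many near ties, and we do not prescribe an exact policy sequence. We instead compare $E_t$ with a noise-free linear filter $Y$ driven by the *realized* targets $V_t$. A martingale bound keeps $E_t-Y$ uniformly small with high probability, whichever policies are selected. Appendix D shows that, on this event, the clocks run forever and the baits keep rotating. Appendix E completes the proof.

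## 4 Consequences and robustness

The first consequence removes the dependence on costs. Consider all matrices whose $i$th row is either $P(i,a)$ or $P(i,a)+\lambda P(i,b)$, with $a\ne b$ in $A(i)$. Let $\rho_\lambda(P)$ be the largest of their spectral radii.

**Proposition 2 (Safety for all costs).** *The MDP $(S,A,P,g,\alpha)$ is safe at $\lambda$ for every $g$ if and only if $\alpha\rho_\lambda(P)\le1$.*

Row sums give $\rho_\lambda(P)\le1+\lambda$, with equality if every state has at least two actions. Therefore (2) converges on all finite MDPs with discount $\alpha$, under all fixed positive laws, exactly when

$$\alpha(1+\lambda)\le1.$$

Above this boundary, every kernel with at least two actions per state has unsafe costs.

The next result fixes the costs and lets the discount grow.

**Proposition 3 (Continuing problems become unsafe).** *Fix $P$, $g$ and $\lambda>0$. Suppose every policy induces an irreducible chain, and two policies have different average costs. There is $c>0$ such that $U_\lambda(i)\ge c/(1-\alpha)$ for every $i$ and every $\alpha$ sufficiently close to one. For $\lambda=1$ and such $\alpha$, we have $J^*+U_1=\max_\mu J^\mu$.*

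For these problems, Monte Carlo OPI on a suitable lift can perform almost as badly as the worst policy, at every iteration, from some copy of every state. Appendix F proves both propositions.

In the other direction, Appendix B shows that if $U_\lambda\ne0$, every optimal policy has a cycle inside $\{i:U_\lambda(i)>0\}$. A terminal state, meaning an absorbing state with one action, never belongs to this set. Hence $\mathcal M$ is safe if a single optimal policy has no cycles apart from loops at terminal states.

Finally, the cycle does not depend on the exact equalities that define a lift.

**Proposition 4 (Persistence).** *Fix $\bar R$. The nonconvergence conclusion of Theorem 2 persists, possibly with a smaller $c$, under all sufficiently small admissible changes of $\alpha$, $\lambda$, $q$, and the lifted costs and transition probabilities.*

## 5 Related work

The closest work is Anonymous (2027), whose recursion and closing question we take up. Its passage from a deterministic trapping statement to high-probability failure is the model for Appendix E. The first version of Chen (2026) asks for a necessary and sufficient condition, or a computable sufficient one, for a given MDP and law. A later version constructs three-state cycles for any three distinct sampling probabilities at suitable discounts. It also proves convergence for two states and under restrictions on the sampling law. Those results choose an MDP to produce a cycle. Theorem 2 starts from a prescribed MDP and succeeds whenever Theorem 1 allows it.

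Tsitsiklis (2002) and Liu (2021) obtain convergence by equalizing update rates. Oliviers & Vinnicombe (2026a) need equality only among the actions at each state, for action-value updates. Lubars et al. (2021) combine trajectory updates with assumptions on the transition graph. Wang et al. (2022) treat action values when optimal policies never revisit a state.

Delattre & Fournier (2026) prove convergence of first-visit action-value control for $\alpha<1/2$, under weaker stepsize assumptions than ours. We follow them in exploiting the one-sided sign of the asymptotic error. They also give a one-state failure for $\alpha>1/2$ with specially designed updates. That example descends from Bertsekas & Tsitsiklis (1996, Example 5.12) and Williams & Baird (1993). The examples of Oliviers & Vinnicombe (2026b) use start laws that depend on the current policy or estimates. In these constructions the update schedule steers the iterates, whereas in Theorem 2 it is i.i.d.

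Several tools have older sources. Eliminating actions through value bounds goes back to MacQueen (1967). Theorem 1 parallels the principle that adaptive learning abandons iteratively dominated strategies (Milgrom & Roberts, 1991). Proposition 2 is analogous to the spectral criterion of Chazan & Miranker (1969) for asynchronous linear iteration. Our clock implements the token ring of Dijkstra (1974) through greedy choices.

## 6 Limitations and conclusion

The envelope $U_\lambda$ is the exact worst-case asymptotic error of state-value OPI over all lifts of a finite discounted MDP. Over this class, a fixed sampling law is as harmful as one that adapts to the whole history.

The converse enlarges both the state space and the action sets, and its sampling probabilities have a large ratio. It requires initialization in a particular open set and small stepsizes. We prove perpetual oscillation but do not claim an exactly periodic orbit. When $U_\lambda\ne0$, the criterion does not decide convergence for one specified tabulation and law, as the one-state example shows. It remains open to find the exact error when the sampling ratio is bounded, or when only states may be duplicated.

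## References

Anonymous. Nonuniform Monte Carlo optimistic policy iteration can cycle. Submission to ICLR, 2027.

D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra and its Applications*, 2:199–222, 1969.

Y. Chen. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration. arXiv:2606.15978, 2026.

S. Delattre and N. Fournier. Markov decision processes: On the convergence of the Monte-Carlo first-visit algorithm. *SIAM Journal on Control and Optimization*, 64(3):1672–1697, 2026.

E. W. Dijkstra. Self-stabilizing systems in spite of distributed control. *Communications of the ACM*, 17(11):643–644, 1974.

J. Liu. On the convergence of reinforcement learning with Monte Carlo exploring starts. *Automatica*, 129:109693, 2021.

J. Lubars, A. Winnicki, M. Livesay, and R. Srikant. Optimistic policy iteration for MDPs with acyclic transient state structure. arXiv:2102.00030, 2021.

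J. MacQueen. A test for suboptimal actions in Markovian decision problems. *Operations Research*, 15(3):559–561, 1967.

P. Milgrom and J. Roberts. Adaptive and sophisticated learning in normal form games. *Games and Economic Behavior*, 3(1):82–100, 1991.

O. Oliviers and G. Vinnicombe. Convergence of Monte Carlo optimistic policy iteration: Beyond uniform state-action updates. arXiv:2606.10580, 2026a.

O. Oliviers and G. Vinnicombe. Exploring starts are not enough: Counterexamples and a fix for Monte Carlo exploring starts. arXiv:2606.15247, 2026b.

B. Ravindran and A. G. Barto. Model minimization in hierarchical reinforcement learning. In *Abstraction, Reformulation, and Approximation*, 2002.

J. N. Tsitsiklis. On the convergence of optimistic policy iteration. *Journal of Machine Learning Research*, 3:59–72, 2002.

C. Wang, S. Yuan, K. Shao, and K. W. Ross. On the convergence of the Monte Carlo exploring starts algorithm for reinforcement learning. In *ICLR*, 2022.

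R. J. Williams and L. C. Baird. Analysis of some incremental variants of policy iteration. Technical Report NU-CCS-93-11, Northeastern University, 1993.

---

**Appendix roadmap.** Appendix A proves Proposition 1 and Theorem 1. Appendix B defines the lift, Appendix C analyzes its clocks, and Appendix D proves deterministic trapping. Appendix E deduces Theorem 2 and Proposition 4. Appendix F proves Propositions 2 and 3. We abbreviate $U=U_\lambda$ and $\Phi=\Phi_\lambda$.

## A Envelope and upper-bound proofs

*Proof of Proposition 1.* The map $\Phi$ is monotone, because $Q_u$, $m_u$ and $A_u$ all increase with $u$. Every $u\ge0$ with $u\le\Phi u$ satisfies $\|u\|\le\max\Delta/(1-\alpha)$. Let $U$ be the coordinatewise supremum of these vectors. Monotonicity gives $U\le\Phi U$, and then $\Phi U\le\Phi(\Phi U)$. The definition of $U$ now gives $\Phi U\le U$.

The right side of the equation in step 1 is a monotone $\alpha$-contraction of $\mathbb R^S_{\ge0}$, so the equation has a unique solution $u$. If $A_U(i)\subseteq A'(i)$ for all $i$, then $U$ is a subsolution. Hence $U\le u$, and step 2 preserves the inclusions. At termination $A'(i)\subseteq A_u(i)$, so $u\le\Phi u$ and $u\le U$. Every earlier round deletes an action. For $\lambda=1$, computing $J^*$ and solving step 1 are ordinary discounted MDP problems, each solvable by a linear program of polynomial size. □

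*Proof of Theorem 1.*

**Removing the noise.** By (3) and (4),

$$E_{t+1}=E_t+\gamma_t\operatorname{diag}(q_t)(V_t-E_t)+\gamma_tM_{t+1}, \tag{8}$$

where $M_{t+1}$ is a bounded martingale difference. The series $\sum\gamma_tM_{t+1}$ converges almost surely. Fix a path on which it does, and put $r_t=\sum_{s\ge t}\gamma_sM_{s+1}$.

Define $Y_0=E_0$ and $Y_{t+1}=Y_t+\gamma_t\operatorname{diag}(q_t)(V_t-Y_t)$. The sequence $E_t-Y_t+r_t$ satisfies the same averaging recursion with target $r_t\to0$. Hence $E_t-Y_t\to0$.

Let $a=\limsup\|E_t^-\|$. By (6), $\liminf V_t\ge-\alpha a$. Averaging gives $a\le\alpha a$, so

$$\liminf_tE_t\ge0,\qquad\liminf_tV_t\ge0. \tag{9}$$

**Thin sets of times.** Put $\tau_t=\sum_{s<t}\gamma_s$. Call $\mathcal T\subseteq\mathbb N$ *thin* if

$$w_t(\mathcal T):=\sum_{s\in\mathcal T:\ \tau_t-1\le\tau_s<\tau_t}\gamma_s\longrightarrow0.$$

The corresponding sums over windows of any fixed length then also tend to zero. Finite sets and finite unions of thin sets are thin, while $\mathbb N$ is not. Define

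$$\bar V(x)=\inf\big\{v:\{t:V_t(x)>v\}\text{ is thin}\big\}\in[0,\infty).$$

We need two facts.

(a) *$\limsup_tE_t(x)\le\bar V(x)$.* The number $Y_t(x)$ is a convex combination of $Y_0(x)$ and the earlier targets. Time $s$ has weight at most $\gamma_s$. For large $t$, the initial value and all times with $\tau_s<\tau_t-\ell$ have total weight at most $e^{-q_{\min}(\ell-1)}$. Thus the total weight of a thin set tends to zero.

(b) *If $\mathcal T$ is not thin and $V_t(x)\ge\eta>0$ on $\mathcal T$, then $\limsup_{t\in\mathcal T}E_t(x)>0$.* For some $d>0$, we have $w_t(\mathcal T)\ge2d$ infinitely often. Replacing $t$ by the last element of $\mathcal T$ before it gives infinitely many $t\in\mathcal T$ with $w_t(\mathcal T)\ge d$. For large $t$, each time $s$ in the window has weight at least $e^{-2}q_{\min}\gamma_s$ in $Y_t(x)$. By (9), negative targets contribute $o(1)$. Hence $Y_t(x)\ge e^{-2}q_{\min}d\eta-o(1)$ along these times.

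**The limiting inequality.** Put $u(i)=\max_{\varphi(x)=i}\bar V(x)$. Fix $x$ over $i$ and $\eta>0$. Every base action is available at $x$, so (a) shows that the greedy score at $x$ is at most $m_u(i)+o(1)$. Outside a thin set, this score is at most $m_u(i)+\eta$, and $V_t\le u\circ\varphi+\eta$.

Let $b$ be an action selected infinitely often at $x$, with base $a$. If $a\in A_u(i)$, then (5) gives $V_t(x)\le(\Phi u)(i)+\eta$ whenever $b$ is selected outside this thin set.

Otherwise $\Delta(i,a)\ge m_u(i)$. The bound on the greedy score and (9) then force $\Delta(i,a)=m_u(i)$. They also force $E_t(x')\to0$ along the times at which $b$ is selected, for every possible successor $x'$ of $(x,b)$. By (b), those selection times with $V_t(x')>\eta$ form a thin set. After these sets are discarded, (5) gives

$$V_t(x)\le m_u(i)+\eta\le(\Phi u)(i)+\eta.$$

There are finitely many actions and $\eta$ is arbitrary, so $u\le\Phi u$. Therefore $u\le U$, and (a) and (9) complete the proof. □

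## B The lift

Assume $U\ne0$. Then $\lambda>0$, since $\|\Phi_0u\|\le\alpha\|u\|$.

### B.1 Levels and margins

Let $C=\{i:U(i)>0\}$. By (7), this is also the set where $m_U(i)>0$. For $i\in C$, choose a maximizer $a_i^+\in A_U(i)$ in (7) and any optimal action $a_i^*$. Write $P_i^+$ and $P_i^*$ for their transition rows, and put $\Delta_i^+=\Delta(i,a_i^+)$. At least one $\Delta_i^+$ is positive, since otherwise $\|U\|\le\alpha\|U\|$.

Choose $\theta\in(0,\zeta/2)$ so small that $c_i:=m_U(i)-\theta>\Delta_i^+$ on $C$. Let $h\ge0$ vanish outside $C$ and solve

$$h_i=(1-\lambda)c_i+\lambda(\Delta_i^++\alpha P_i^+h),\qquad i\in C. \tag{10}$$

Subtracting (10) from the equation for $U$ gives $0\le U-h\le\theta$. Hence $m_h(i)\ge m_U(i)-\alpha\theta>c_i$. Since $\lambda>0$, equation (10) also gives $h_i>c_i$. Fix $\omega>1$ such that

$$\Delta_i^+<c_i,\qquad\omega^3c_i<\min\{m_h(i),h_i\},\qquad i\in C. \tag{11}$$

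Both $\Delta_i^++\alpha P_i^+h$ and $\alpha P_i^*h$ are at least $m_h(i)$. There are therefore $p_i,b_i\in(0,1)$ with

$$\Delta_i^++\alpha p_iP_i^+h=c_i,\qquad\alpha b_iP_i^*h=\omega c_i. \tag{12}$$

Let $\varepsilon>0$ be small. Put $L=\lceil1/\varepsilon\rceil$, and let $N\ge\varepsilon^{-3}$ be a multiple of $|S|!$. We may assume $L^2\le N/2$ and $N\ge2|S|+14$. Constants in $O(\cdot)$ below do not depend on $\varepsilon$, $L$, $N$ or time.

### B.2 Clocks

Form a directed graph on $C$ with an edge $i\to j$ when $P^*_{ij}>0$. By (12), every vertex has an outgoing edge. Let $\mathcal K$ be the set of simple cycles, including loops. Let $\mathcal K(i)\ne\emptyset$ be the set of cycles reachable from $i$. An edge $i\to j$ implies $\mathcal K(j)\subseteq\mathcal K(i)$.

For $\kappa\in\mathcal K(i)$, let $s_\kappa(i)$ be the next vertex of $\kappa$ if $i\in\kappa$. Otherwise, let it be the next vertex on a shortest path from $i$ to $\kappa$.

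Each $\kappa$ has a *clock* made of *stages*. Every stage has a location in $C$ and a parent stage.

- The ring stages are $\sigma_0,\dots,\sigma_{N-1}$. The parent of $\sigma_r$ is $\sigma_{r-1}$, with indices modulo $N$. Their locations run backward around $\kappa$, which is possible because $|\kappa|$ divides $N$. For $i\in\kappa$, the *display* $\sigma_{\kappa,i}$ is the stage among $\sigma_0,\dots,\sigma_{|\kappa|-1}$ located at $i$.
- For $i\notin\kappa$ with $\kappa\in\mathcal K(i)$, the display $\sigma_{\kappa,i}$ is an additional stage located at $i$. Its parent is $\sigma_{\kappa,s_\kappa(i)}$.

In both cases, a stage $\sigma$ at $i$ has its parent at $j=s_\kappa(i)$. Define its amplitude by $W_\sigma=\alpha\lambda P^*_{ij}h_j>0$. Put $\iota(\sigma_0)=1$, and put $\iota(\sigma)=0$ for all other stages. Every display is fewer than $|S|$ parent links from $\sigma_0$.

For each $i\in C$, fix $\kappa_i\in\mathcal K(i)$ and write

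$$j_i=s_{\kappa_i}(i),\qquad\sigma^i=\sigma_{\kappa_i,j_i},\qquad v_i=\alpha P^*_{ij_i}W_{\sigma^i}.$$

For a sufficiently small $\eta>0$, independent of $\varepsilon$, there are $b_i^0\in(0,1-\eta)$ such that

$$\alpha b_i^0P_i^*h+\tfrac34\eta v_i=c_i,\qquad c_i+\tfrac14\eta v_i<\omega c_i. \tag{13}$$

### B.3 States, sampling law and actions

The table lists the states, their sampling probabilities, and the coordinates of a vector $Y^0$. Here $l\in\mathbb Z_N$ and $k\in\mathbb Z_N^{\mathcal K}$.

| State | Lies over | Probability | $Y^0$ |
|---|---|---|---|
| clean state $O_i$ | $i\in S$ | remainder of $\pi_i$ | $0$ |
| high state $H_i$ | $i\in C$ | $q_0$ | $h_i$ |
| signal $X(\sigma,l)$ | location of $\sigma$ | $q_0$ | $W_\sigma\mathbf 1\{l\ne0\}$ |
| gate $G(i,k,r)$, $0\le r<L$ | $i\in C$ | $q_0$ | $h_i$ |
| bait $B(i,k)=G(i,k,L)$ | $i\in C$ | $q_0/N^2$ | $0$ |

Choose $q_0>0$ small enough that every clean state has positive probability. We call $r$ the *layer* of a gate, and regard baits as gates of layer $L$.

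An action pays the cost of its base action and draws the next base state $j$ from the corresponding row of $P$. It then chooses a state over $j$ by the rules below. **All probability not otherwise assigned goes to $O_j$.** A *readout of $k$ at $j$* assigns probability $\varepsilon$ to each signal $X(\sigma_{\kappa,j},k_\kappa)$ with $\kappa\in\mathcal K(j)$.

1. **Clean actions.** The state $O_i$ has one copy of each action in $A(i)$. These lead only to clean states.
2. **Fillers.** Every other state over $i$ has one filler for each base action in $A(i)$. On arrival at $j\in C$, it moves to $H_j$.
3. **Lures.** High states and gates over $i$ have one lure for each family $(k^j)_{j\in C}$ of index vectors. Its base is $a_i^+$. On arrival at $j\in C$, it assigns probability $p_i$ to $H_j$, makes a readout of $k^j$, and assigns the rest to $B(j,k^j)$.
4. **Releases in layer zero.** The gate $G(i,k,0)$ has one release for each $l$ at cyclic distance greater than $3$ from $k_{\kappa_i}$. Its base is $a_i^*$. On arrival at $j\in C$, it assigns probability $b_i^0$ to $H_j$. If $j=j_i$, it also assigns probability $\eta$ to $X(\sigma^i,l)$.
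5. **Releases in later layers.** For $r\ge1$, the gate $G(i,k,r)$ has one release, with base $a_i^*$. On arrival at $j\in C$, it assigns probability $b_i$ to $G(j,k,r-1)$.
6. **Relays.** Let $\sigma$ be located at $i$, with parent $\sigma'$ at $j$. The signal $X(\sigma,l)$ has one relay for each pair $(l',k)$, with base $a_i^*$. On arrival at this $j$, it assigns probability $\varepsilon$ to $X(\sigma',l')$ and makes a readout of $k$. The rest goes to $O_j$ if $l'+\iota(\sigma)=l$, and to $B(j,k)$ otherwise.

Probabilities assigned to the same state are added. For small $\varepsilon$ these rules define transition laws. The fillers make each $\psi_x$ surjective, so the result is a lift.

## C The clock

We first analyze an idealized clock on an interval $[0,\tau^*)$, where $\tau^*\le\infty$. All assertions in this appendix are restricted to that interval.

Each signal has a value $z(\sigma,l)\in[0,1]$ and a measurable binary input $f(\sigma,l)$, with

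$$\dot z=f-z,\qquad z(\sigma,l)\big|_{\tau=0}=\mathbf 1\{l\ne0\}. \tag{14}$$

At each time, signal $(\sigma,l)$ selects an index $l'$ of its parent $\sigma'$, subject to

$$z(\sigma',l')\le\min_{l''}z(\sigma',l'')+0.01,\qquad f(\sigma,l)=\mathbf 1\{l'+\iota(\sigma)\ne l\}. \tag{15}$$

Different signals of one stage may select different indices.

**Lemma 1 (Clock).** *There are times $0=T_0<T_1<\cdots$ with $N/2\le T_{n+1}-T_n\le N$ such that, on $[T_n,T_{n+1})$, every stage satisfies*

$$z(\sigma,l)\ge0.99\quad\text{for } l\notin\{n-1,n,n+1\},\qquad\min_lz(\sigma,l)\le0.56. \tag{16}$$

*Indices are read modulo $N$. At time $T_n$, we have $z(\sigma_0,n)\le0.01$ and $z(\sigma_0,l)\ge0.99$ for $l\ne n$.*

*Proof.* We use three terms. A stage:

- *commands $n$* if $f(\sigma,l)=\mathbf 1\{l\ne n\}$ for all $l$;
- *shows $n$* if $z(\sigma,l)>z(\sigma,n)+0.01$ for all $l\ne n$;
- is *settled at $n$* if $z(\sigma,n)\le0.01$ and its other values are at least $0.99$.

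If a parent shows $n$, its child commands $n+\iota$. Commanding $n$ preserves settledness at $n$, and produces it within five time units.

**One step.** Say that a stage *steps from $n$ at time $t$* if it is settled at $n$ at time $t$, its inputs outside $\{n,n+1\}$ equal one on $[t,t+0.1)$, and it then commands $n+1$. The following calculation applies for as long as that command lasts.

Put $d=z(\sigma,n+1)-z(\sigma,n)$ and $s=z(\sigma,n+1)+z(\sigma,n)$. At time $t$, we have $d\ge0.98$ and $s\le1.01$. On $[t,t+0.1]$, the bounds $\dot d\ge-2$ and $\dot s\le2-s$ give $d\in[0.78,1]$ and $s\le1.11$. Afterward, $\dot d=-1-d$ and $\dot s=1-s$.

Thus the smaller of the two values never exceeds $0.56$, while all other values remain at least $0.99$. Children can select only $n$ or $n+1$. The difference $d$ reaches $0.01$ at

$$t'=t+0.1+\log\frac{1+d(t+0.1)}{1.01}\in[t+\tfrac12,\,t+1].$$

The stage shows $n$ on $[t,t')$. It shows $n+1$ from $t'+0.1$ onward, because $1.01e^{-0.1}-1<-0.01$. A child that is settled at $n+\iota$ at time $t'$ therefore steps from that index at $t'$.

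**The ring.** We claim that there are times $t_0=0$ and $t_{r+1}\in t_r+[\frac12,1]$ such that, for $r=nN+p$ with $0\le p<N$, stage $\sigma_p$ steps from $n$ at $t_r$. We also claim that each stage keeps its command until its next step.

Suppose this description holds up to $t_r$. Stage $\sigma_p$ is then settled at $n$: either it has not left its initial state, or it has commanded $n$ for at least $N/2-0.1$ time units. Let $t'$ be the first later time at which it ceases to show $n$, with $t'=\infty$ if there is none.

On $[t_r,t')$, its child $\sigma_{p+1}$ keeps its command. The calculation for that child's last step therefore remains valid, or the child remains in its initial state. It follows that $\sigma_{p+2}$ keeps its command. Continuing around the ring reaches $\sigma_{p-1}$. The calculation for its last step shows that $\sigma_p$ steps at $t_r$. When $r=0$, this follows instead because $\sigma_{N-1}$ shows $0$ and $\iota(\sigma_0)=1$. The one-step calculation for $\sigma_p$ now gives $t'-t_r\in[\frac12,1]$. Setting $t_{r+1}=t'$ completes the induction.

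Put $T_n=t_{nN}$. The additional stages do not feed back into the ring. By induction along parent links, each steps from $n$ during $[T_n,T_n+|S|]$. It settles between steps because $N/2-|S|\ge7$.

On $[T_n,T_{n+1})$, every stage has therefore last stepped from $n-1$ or $n$, or is still in its initial state with $n=0$. The one-step calculation gives (16). Finally, $\sigma_0$ is settled at $n$ at time $T_n$. □

## D Deterministic trapping

Let $0=\tau_0<\tau_1<\cdots\to\infty$. Consider any vectors $E_t$ and policies $\mu_t$ on the lift, and define $V_t$ by (5). On $[\tau_t,\tau_{t+1})$, write $E=E_t$ and $V=V_t$, and call the actions of $\mu_t$ *selected*. Define

$$\dot Y(x)=\frac{q(x)}{q_0}\big(V(x)-Y(x)\big),\qquad Y(0)=Y^0. \tag{17}$$

**Proposition 5 (Trapping).** *For sufficiently small $\varepsilon$, suppose that at all times $\|E-Y\|\le\varepsilon^3$ and every selected action has score within $\varepsilon^3$ of the minimum. Then $E_t$ does not converge. At all times, each $H_i$ selects a lure, and*

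$$E(H_i),\,V(H_i)=h_i+O(\sqrt\varepsilon),\qquad E(O_i),\,V(O_i)=O(\varepsilon^3).$$

We assume these hypotheses throughout the appendix.

### D.1 Preliminary bounds

On $[\tau_t,\tau_{t+1}]$, each coordinate of $Y$ lies between its value at $\tau_t$ and its current target. By (6) and induction on $t$, the vectors $Y,E,V$ are $O(1)$, and $Y\ge-\alpha\varepsilon^3/(1-\alpha)$. All three are therefore bounded below by $-O(\varepsilon^3)$.

The clean states form a closed set. If $|Y|\le\alpha\varepsilon^3/(1-\alpha)$ there, they select only zero-gap actions, and (5) gives the same bound for their targets. By induction, $Y,E,V=O(\varepsilon^3)$ on clean states at all times.

### D.2 Regular vectors

Put $y(\sigma,l)=Y(X(\sigma,l))/W_\sigma$. Call $Y$ *regular* if there are sets $K_\kappa\subseteq\mathbb Z_N$ for which the conditions below hold. A vector $k$ is *active at $i$* if $k_\kappa\in K_\kappa$ for every $\kappa\in\mathcal K(i)$.

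- **R1.** $|Y(H_i)-h_i|<\sqrt\varepsilon$ for all $i\in C$, and $|Y|<\varepsilon^2$ at all baits.
- **R2.** Every display $\sigma$ of clock $\kappa$ has $y(\sigma,l)>0.9$ for $l\notin K_\kappa$, and $\min_ly(\sigma,l)<0.6$.
- **R3.** $Y(G(i,k,L-1))>h_i/\sqrt\omega$ whenever $k$ is active at $i$.

The regular vectors form an open set. It contains $Y^0$, with $K_\kappa=\{0\}$.

**Lemma 2 (Choices at a regular vector).** *Whenever $Y$ is regular:*

1. *No filler is selected.*
2. *Every state $x$ over $i$ that selects a lure satisfies $|V(x)-h_i|\le\alpha\sqrt\varepsilon+O(\varepsilon)$.*
3. *If $X(\sigma,l)$ selects the relay $(l',k)$ and $\sigma'$ is the parent of $\sigma$, then*

$$y(\sigma',l')\le\min_{l''}y(\sigma',l'')+O(\varepsilon),\qquad\frac{V(X(\sigma,l))}{W_\sigma}=\mathbf 1\{l'+\iota(\sigma)\ne l\}+O(\sqrt\varepsilon).$$

*Proof.* By R1 and (12), every lure over $i$ has score within $\alpha\sqrt\varepsilon+O(\varepsilon)$ of $c_i$. Every relay has score $O(\varepsilon)$. Every filler has score at least $m_h(i)-O(\sqrt\varepsilon)$. Inequality (11) gives the first claim.

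Consider a readout in a selected lure or relay, at a base successor $j$ of positive probability. Changing one component $k_\kappa$ changes the score in two ways. The readout term changes by $\varepsilon$ times a positive constant times the change in $y(\sigma_{\kappa,j},k_\kappa)$. All other changes are $O(\varepsilon^2)$, by R1 and the bound on $E-Y$. The selected component therefore minimizes $y(\sigma_{\kappa,j},\cdot)$ up to $O(\varepsilon)$. By R2, it belongs to $K_\kappa$.

Thus selected lures and relays enter only baits $B(j,k)$ with $k$ active at $j$. The same comparison applies to the index $l'$ of a relay, because clean states and baits both have estimates $O(\varepsilon^2)$. This proves the inequality in the third claim.

If $k$ is active at $i$, it is active at every $j$ with $i\to j$. By R3 and (12), the release at $B(i,k)$ then has score at least $\sqrt\omega\,c_i-O(\varepsilon^3)$. Hence this bait selects a lure. All high states select lures as well.

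Let $Z$ be the set of states selecting lures, and put $d=\max_{x\in Z}|V(x)-h_{\varphi(x)}|$. On arrival at $j\in C$, a selected lure enters $Z$ with probability $1-O(\varepsilon)$. On arrival outside $C$, it enters a clean state. Subtracting (10) from (5) gives

$$d\le(1-\lambda)\alpha\sqrt\varepsilon+\lambda\alpha d+O(\varepsilon).$$

Since $1-\lambda\le1-\alpha\lambda$, the second claim follows.

A relay whose remaining mass goes to $O_j$ has target $O(\varepsilon)$. If that mass goes to an active bait, its target is $\alpha\lambda P^*_{ij}h_j+O(\sqrt\varepsilon)=W_\sigma+O(\sqrt\varepsilon)$. □

### D.3 Proof of Proposition 5

Let $\tau^*\in(0,\infty]$ be the first time at which $Y$ is not regular. Steps 1–4 concern times in $[0,\tau^*)$.

**Step 1: the clocks run.** Define binary inputs from the selected relays as in (15), and let $z$ solve (14). Lemma 2 gives $y-z=O(\sqrt\varepsilon)$, so the inequality in (15) holds for small $\varepsilon$. Lemma 1 therefore applies to every clock.

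Write $n_\kappa(\tau)=n$ on the interval $[T_n,T_{n+1})$ of clock $\kappa$. This counter changes by at most one over a time span of $N/2$. For an index vector $k$, let $d_\kappa(\tau)$ be the cyclic distance between $n_\kappa(\tau)$ and $k_\kappa$.

By (13), release $l$ at $G(i,k,0)$ has score

$$c_i+\eta v_i\big(y(\sigma^i,l)-\tfrac34\big)+O(\sqrt\varepsilon).$$

Comparing with the lure score and using (16) gives two implications.

- If $d_{\kappa_i}\le2$, every available release has $y(\sigma^i,l)>0.9$. The gate selects a lure.
- If $d_{\kappa_i}\ge5$, some available release has $y(\sigma^i,l)<0.6$. The gate selects a release. By Lemma 2 and (13), its target is at most $c_i+\frac14\eta v_i+O(\sqrt\varepsilon)\le\omega c_i$.

**Step 2: gates turn on in time.** Fix $i,k,\tau$ with $d_\kappa(\tau)\le1$ for all $\kappa\in\mathcal K(i)$. Consider the gates with index vector $k$ over all vertices $j$ reachable from $i$, including $i$.

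First suppose $\tau\ge N/2$, and put $s=\tau-N/2$. On $[s,\tau]$, all relevant distances are at most two. The gates in layer zero therefore select lures throughout this interval.

Suppose the gates in layer $r<L$ select lures on $[s+rL,\tau]$. By Lemma 2 and (17), they satisfy

$$Y(G(j,k,r))\ge h_j-O(\sqrt\varepsilon)-O(e^{-L})$$

on $[s+(r+1)L,\tau]$. During that interval, releases in layer $r+1$ have scores at least $\omega c_j-O(\sqrt\varepsilon)$, so that layer selects lures. The errors do not accumulate across layers, since Lemma 2 bounds every lure target directly. As $L^2\le N/2$, induction gives

$$Y(G(i,k,L-1))\ge h_i-O(\sqrt\varepsilon)\quad\text{at time }\tau. \tag{18}$$

If $\tau<N/2$, the same induction applies on $[0,\tau]$ with no waiting times, because these gates start at $h_j$. Thus (18) holds in both cases.

**Step 3: unused baits have small targets.** Fix $i,k$ and $\tau\ge N/2$ with $d_\kappa(\tau)\ge6$ for all $\kappa\in\mathcal K(i)$. Again put $s=\tau-N/2$ and consider vertices $j$ reachable from $i$.

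On $[s,\tau]$, the gates in layer zero have targets at most $\omega c_j<\omega^{-2}h_j$. From time $s+L$, both their estimates and their targets are at most $\beta_0h_j$, where $\beta_0=\omega^{-2}$.

Suppose estimates and targets in layer $r-1$ are at most $\beta_{r-1}h_j$ on $[s+rL,\tau]$, with $0\le\beta_{r-1}\le\omega^{-2}$. A release in layer $r$ then has score at most

$$\beta_{r-1}\omega c_j+O(\varepsilon^3)\le c_j/\omega+O(\varepsilon^3).$$

It is therefore selected. By (5), (11) and (12), its target is at most $\omega^{-2}\beta_{r-1}h_j+O(\varepsilon^3)$. For $r<L$, its estimate obeys a bound of the same form after another $L$ time units. We may thus take

$$\beta_r=\omega^{-2}\beta_{r-1}+O(\varepsilon^3),$$

with a constant independent of $r$. For small $\varepsilon$, these numbers stay at most $\omega^{-2}$. At layer $L$, together with the preliminary lower bound, this gives

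$$|V(B(i,k))|=O(\omega^{-2L}+\varepsilon^3)=O(\varepsilon^3)\quad\text{at time }\tau. \tag{19}$$

**Step 4: all baits keep small estimates.** Fix a bait, and call a time exceptional if it fails the hypotheses of Step 3. An interval of length $N^2$ meets at most $2N+2$ consecutive counter intervals of each clock. At most $33$ of them have $d_\kappa\le5$, and each lasts at most $N$. Including the initial interval $[0,N/2)$, exceptional times therefore have measure $O(N)$ in any interval of length $N^2$.

The bait starts at zero and has rate $N^{-2}$, so its filtered value is

$$Y(\tau)=N^{-2}\int_0^\tau e^{-(\tau-s)/N^2}V(s)\,ds.$$

Splitting the integral into intervals of length $N^2$ and using (19) gives

$$|Y(B(i,k))|\le O(\varepsilon^3)+O(N^{-1})\sum_{p\ge0}e^{-p}=O(\varepsilon^3). \tag{20}$$

**Step 5: regularity never fails.** Each high state starts at $h_i$ and selects lures. Lemma 2 and (17) give

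$$|Y(H_i)-h_i|\le\alpha\sqrt\varepsilon+O(\varepsilon). \tag{21}$$

Suppose $\tau^*<\infty$. Each counter has a constant value $n_\kappa$ just before $\tau^*$. Choose $K_\kappa=\{n_\kappa-1,n_\kappa,n_\kappa+1\}$ and let $\tau\uparrow\tau^*$. For small $\varepsilon$, bounds (20) and (21) give R1 at $\tau^*$. Bound (16) and $y-z=O(\sqrt\varepsilon)$ give R2, and (18) gives R3. This contradicts the definition of $\tau^*$.

Hence $\tau^*=\infty$, and the claims about high and clean states follow. By the last assertion of Lemma 1, the value $z(\sigma_0,0)$ is at most $0.01$ and at least $0.99$ at arbitrarily late times. Since $E(X(\sigma_0,0))/W_{\sigma_0}=z(\sigma_0,0)+O(\sqrt\varepsilon)$, the sequence $E_t$ does not converge. □

## E Stochastic nonconvergence and robustness proofs

*Proof of Theorem 2.* Use the lift and law of Appendix B. Fix $\varepsilon$ small enough that Proposition 5 applies and its error terms are below $\zeta/2$. Put

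$$\mathcal O=\{J:\|J-J^*\circ\varphi-Y^0\|<\varepsilon^3/4\},\qquad\tau_t=q_0\sum_{s<t}\gamma_s.$$

Define $Y$ by (17), using the realized targets. By (4), the vectors $E_t,V_t,Y$ and the martingale differences in (8) are bounded uniformly over $J_0\in\mathcal O$. In this proof, constants may depend on the lift and on $\bar R$.

Fix a coordinate $x$ and suppress it from the notation. Equation (17) gives

$$Y(\tau_{t+1})=Y(\tau_t)+(1-e^{-\gamma_tq})\big(V_t-Y(\tau_t)\big).$$

Hence $\xi_t=E_t-Y(\tau_t)$ satisfies

$$\xi_{t+1}=(1-\gamma_tq)\xi_t+\gamma_tM_{t+1}+r_t,\qquad|r_t|\le C_1\gamma_t^2.$$

Put $\Sigma_t=\sum_{s<t}(\gamma_sM_{s+1}+r_s)$. Then $\xi_{t+1}-\Sigma_{t+1}$ is a convex combination of $\xi_t-\Sigma_t$ and $-\Sigma_t$. Therefore

$$\sup_t|\xi_t|\le|\xi_0|+2\sup_t|\Sigma_t|.$$

Within $[\tau_t,\tau_{t+1}]$, the filter moves by at most $C_2\gamma_t$. Doob's inequality and a union bound over coordinates give

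$$\mathbb P\Big(\sup_t\Big\|\sum_{s<t}\gamma_sM_{s+1}\Big\|>\varepsilon^3/16\Big)\le C_3\sum_t\gamma_t^2.$$

Choose $c>0$ with $C_3c\le1$, $C_1c\le\varepsilon^3/16$ and $C_2\sqrt c\le\varepsilon^3/4$. If $\sum\gamma_t^2\le c\delta$, then with probability at least $1-\delta$,

$$\|E_t-Y(\tau)\|\le\tfrac34\varepsilon^3\qquad\text{for all }t\text{ and }\tau\in[\tau_t,\tau_{t+1}]. \tag{22}$$

On this event, Proposition 5 gives nonconvergence. Take $x_i=H_i$ for $i\in C$ and $x_i=O_i$ otherwise. Since $h\ge U-\theta$ and $\theta<\zeta/2$, the second conclusion follows. Some $i\in C$ has $\Delta_i^+>0$, and $H_i$ always selects an action with this gap. This proves the third conclusion. □

*Proof of Proposition 4.* Run the perturbed recursion, but define $E_t$, $V_t$, the scores and the filter from the unperturbed data and the realized policies. The iterates are uniformly bounded by (4), and there are finitely many policies.

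For any $\varrho>0$, a sufficiently small perturbation therefore has two effects. Every selected action has unperturbed score within $\varrho$ of the minimum. Equation (8) acquires an additional term of norm at most $\gamma_t\varrho$. This term adds at most $\varrho/\min_xq(x)$ to the bound (22). Choose $\varrho\le\frac14\varepsilon^3\min_xq(x)$. Both hypotheses of Proposition 5 then hold on the same small-noise event. □

## F Proofs of the consequences

*Proof of Proposition 2.* For $\lambda=0$, both conditions always hold. Assume $\lambda>0$.

Suppose $U\ne0$ for some costs, and use the notation of Appendix B.1. For $i\in C$ with $\Delta_i^+=0$, we have $U(i)\le\alpha P_i^+U$. For $i\in C$ with $\Delta_i^+>0$, the actions $a_i^+$ and $a_i^*$ differ. The inequalities $\Delta_i^+<m_U(i)\le\alpha P_i^*U$ then give

$$U(i)<\alpha(P_i^*+\lambda P_i^+)U.$$

Form a matrix $K$ from these single and double rows, with arbitrary single rows outside $C$. Multiply its double rows by a factor slightly below one to obtain $K'$ with $U\le\alpha K'U$. The spectral radius of $K'$ is then at least $1/\alpha>1$.

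Take an irreducible diagonal block of $K'$ attaining this spectral radius. It is not substochastic, so it contains a nonzero part of a double row. The Perron root of an irreducible matrix increases strictly with its entries. Hence $K$ has spectral radius greater than $1/\alpha$.

Conversely, suppose a matrix $K$ in the family has spectral radius greater than $1/\alpha$. Let $u\ne0$ be a nonnegative Perron eigenvector, so that $u_i<\alpha(Ku)_i$ whenever $u_i>0$. If one summand of a double row annihilates $u$, replace that row by the single transition row of the other action. This does not decrease $Ku$. Where $u_i=0$, use any single row.

At each state, give the first action $a$ in its row cost zero. If the row has a second action $b$, give it cost $\alpha P(i,a)u-\eta>0$, with $\eta>0$ small. Give all remaining actions cost $\alpha\|u\|$. Then $J^*=0$ and the costs equal the gaps.

For small $\eta$, we have $m_u(i)=\alpha P(i,a)u$, and each second action belongs to $A_u(i)$. Thus $(\Phi u)(i)\ge\alpha(Ku)_i-\lambda\eta\ge u_i$ wherever $u_i>0$. It follows that $u\le\Phi u$, so $U\ge u\ne0$. □

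*Proof of Proposition 3.* We use a standard fact about an irreducible stochastic matrix $P'$. If $\Pi$ is the strictly positive matrix whose rows equal its stationary law, then $(I-\alpha P')^{-1}=\Pi/(1-\alpha)+O(1)$ as $\alpha\uparrow1$. There are finitely many policies, so the span of $J^*$ stays bounded. Hence all gaps stay bounded.

Let $\mu$ be a policy whose average cost is not minimal. Since $\|\Delta_\mu\|\ge(1-\alpha)\|J^\mu-J^*\|$, the norm $\|\Delta_\mu\|$ stays bounded away from zero. Let $u\ge0$ solve the contraction equation

$$u=(1-\lambda)m_u+\lambda(\Delta_\mu+\alpha P_\mu u).$$

If the policy $\nu$ attains the minima in $m_u$, then

$$u\ge\lambda(I-\alpha P')^{-1}\Delta_\mu,\qquad P'=(1-\lambda)P_\nu+\lambda P_\mu.$$

The matrix $P'$ belongs to a finite family of irreducible matrices. Therefore $\min_iu_i\ge c/(1-\alpha)$ for some $c>0$ and all $\alpha$ near one.

For $\alpha$ sufficiently near one, $m_u\ge\alpha\min_iu_i$ exceeds every gap. Thus $A_u(i)=A(i)$ for all $i$, which gives $u\le\Phi u$ and $U\ge u$. In particular, $A_U(i)=A(i)$. For $\lambda=1$, the equation $U=\Phi U$ is then the Bellman equation for maximizing the discounted sum of gaps. Its solution is $\max_\mu J^\mu-J^*$. □
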